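# WATCHING IS NOT PRACTICING: THE COMPETENCY TRAP WHEN FOREGONE PAYOFFS ARE OBSERVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denrell and Le Mens (2020) showed that a rational learner can be biased against alternatives that improve with practice. They suggested that information about foregone payoffs should reduce this bias. We examine how far that remedy can go. Our learner faces normal payoffs, must try the unknown alternative once, and sees for free the payoffs of a pioneer who always chooses it. She gains skill only by her own practice. First, for some parameters of their three-period model, the information multiplies a small bias by an arbitrarily large factor. Second, for any horizon and vanishing noise, the sign of one explicit quantity decides whether a profitable late bloomer is protected. If it is positive, there is no bias under any finite prior over nondecreasing payoff profiles. If it is negative, there is such a prior under which the information raises the bias from zero to one. Third, we prove a sharp lower bound for all policies. If the alternative loses $\ell$ per trial until an unknown breakthrough and gains $g$ afterwards, the minimax regret over $T$ periods is

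$$\ell T\max_{m\ge1}\Big[\Big(\tfrac{g}{g+\ell}\Big)^m-\Big(\tfrac{g}{2g+\ell}\Big)^m\Big]+O(\log T).$$

Over all nondecreasing profiles with means in $[-\ell,g]$, at least 46% of the long-horizon minimax regret survives the information. Nearly all of it survives when $g/\ell$ is large.

## 1. Introduction

A farmer plants a new crop and has a bad season. On her own, she might give it a few more seasons, since this is her only way to find out whether it improves. But her neighbor grows the crop every year, so she returns to her old crop and watches. Years later his harvests turn excellent. She now knows everything she wanted to know, and still does not switch. He has the bad seasons behind him. She has them ahead of her, and too few years remain.

Denrell and Le Mens (2020), hereafter DL, building on Denrell and March (2001), showed that even an optimal learner can be biased against alternatives that start poorly and improve. They trace the bias to the cost of correcting an underestimate: one must choose a poor-looking alternative to learn more about it. Their Section 8 shows that an averaging heuristic loses its bias when foregone payoffs are observed, and leaves the rational learner unanalyzed. Their Section 9.3 proposes a test: if their mechanism is at work, foregone payoffs should reduce the bias.

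This paper takes up the rational learner. We show that the proposed test can give the wrong sign inside DL's own model (Theorem 1). For small noise and nondecreasing profiles, we determine, apart from a borderline case, which late bloomers the information always protects (Theorem 2). We then bound what any learner can gain from it (Theorem 3). This bound is attained, up to a logarithmic term, on profiles with a single breakthrough.

Some ingredients are familiar. That other people's experiments invite delay is a theme of Foster and Rosenzweig (1995) and Bolton and Harris (1999). That accumulated skill can lock in a rational agent was shown by Jovanovic and Nyarko (1996). The closest quantitative results concern bandits that improve with use (Heidari, Kearns and Roth, 2016; Metelli et al., 2022). For two nondecreasing arms with means in $[0,1]$, Fiandri, Metelli and Trovò (2024) give a regret lower bound of $\lfloor T/12\rfloor$ when only the chosen arm is observed. With a known arm paying $1/2$, our results show that the true rate is $T/8$, and that $T/12$ remains unavoidable even when foregone payoffs are observed. Blum et al. (2025) study how long to persist when the breakthrough date is unknown, for an agent who observes no one else. Our use of a random quitting time follows Karlin et al. (1994) and, for minimax regret, Bergemann and Schlag (2008). We know of no earlier characterization or sharp bound for a learner who watches the learning curve unfold.

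Section 2 describes the task. Section 3 shows that information can increase the bias, and Section 4 characterizes when it offers protection. Section 5 gives the lower bound. Sections 6 to 8 discuss limits and implications. Proofs are in the appendices.

## 2. Task

In each of $T$ periods a learner chooses a known alternative, which pays zero, or an unknown alternative. Her $i$th *trial* of the unknown alternative pays $u_i$ plus independent normal noise with mean zero and variance $\sigma^2$. We call $u=(u_1,\dots,u_T)$ the *profile* and write $U(n)=u_1+\dots+u_n$. If she makes $N$ trials, her expected total payoff is $E[U(N)]$. As in DL's Section 8, she makes a trial in period one. Afterwards she may leave and return as she likes.

We compare two learners.

1. The *lone learner* sees only her own payoffs.
2. The *observer* also sees, after each period $t$, the payoff $r_t$ of a pioneer's $t$th trial. Until she first skips a period, $r_t$ is also her own payoff. After that, her noise is independent of the pioneer's.

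For $T=3$ the observer is the learner described at the end of DL's Section 8. A learner is *rational* if she maximizes expected total payoff under a correct prior over profiles. The following quantity measures DL's "strong bias."

**Definition 1.** *Let profiles $A$ and $B$ have the same total over the first $T-1$ trials and the same last mean. The* bias *against $A$ is the probability of choosing the unknown alternative in period $T$ when the profile is $B$, minus that probability when it is $A$.*

## 3. Foregone Payoffs Can Increase the Bias of a Rational Learner

### 3.1. An illustration

Let $T=4$, and suppose there are four types, with prior odds $2:2:1:8$.

1. Late Bloomer: $(-1,-1,3,3)$.
2. Early Bloomer: $(3,-1,-1,3)$.
3. Quick Learner: $(-1,3,3,3)$.
4. Always Poor: $(-1,-1,-1,-1)$.

Ignore noise for the moment. The Early Bloomer is recognized at once. Its remaining payoffs sum to one, so both learners keep it.

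After a first payoff of $-1$, weight the other three types by $2$, $1$ and $8$. The lone learner gets $0$ from quitting and $9-10=-1$ from allowing one more bad trial. She gets $10+9-16=3$ from allowing two more. Delay only lowers these values. She therefore persists and keeps the Late Bloomer.

The observer must decide what to do in periods two and three while the pioneer's past payoffs are all bad.

| Period two | Period three | Late Bloomer | Quick Learner | Always Poor | Total |
|---|---|---|---|---|---|
| try | try | 10 | 9 | −16 | 3 |
| try | watch | 4 | 9 | −8 | 5 |
| watch | try | 4 | 6 | −8 | 2 |
| watch | watch | 0 | 6 | 0 | **6** |

She watches. If the alternative is a Late Bloomer, she knows this after period three. But her next trial would be her second, with mean $-1$, so she declines it.

The information raises the bias from zero to one. By Lemma 1 in Appendix B, these are also the limits as $\sigma\to0$. The observer is better off on average, and her final beliefs contain no error.

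### 3.2. The three-period model

The illustration has a type that DL's model lacks. An increase can occur without it. Their Theorem 3 concerns $T=3$, $\sigma=1$, and three equally likely types:

$$\text{Increasing }(b,a,a),\qquad \text{Decreasing }(a,b,a),\qquad \text{Poor }(c,c,c),$$

where $a>b>c$, $a>0$, $a+b>0$ and $c<0$. Let $\beta_{\rm lone}$ and $\beta_{\rm obs}$ be the two rational learners' biases against the Increasing type, relative to the Decreasing type.

**Theorem 1.** *Fix $c<0$ and $a>2|c|$. For all $b>c$ sufficiently close to $c$, we have $\beta_{\rm obs}>0$. Moreover, $\beta_{\rm lone}/\beta_{\rm obs}\to0$ as $b\downarrow c$.*

Both biases are small in this limit, but the observer's is larger by an unbounded factor. The reason is that information is no longer a motive for making the second trial. The observer skips it after first payoffs that the lone learner would tolerate.

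## 4. Which Late Bloomers Does the Information Protect?

Consider any horizon and any nondecreasing profile $u$. Suppose the observer has made only the first trial and has watched until period $t$. If she resumes, she can make $T-t$ further trials. Among nondecreasing profiles, the worst case is that improvement stops at the level she has just seen. This motivates the following definition.

**Definition 2.** *The* recovery margin *of $u$ is*

$$\mu(u)=\max_{1\le t<T}\ \sum_{i=2}^{T-t+1}u_{\min(i,t)}.$$

We compare $u$ with its *flat twin*, whose first $T-1$ means equal $U(T-1)/(T-1)$ and whose last mean is $u_T$. This is the comparison in DL's Sections 3 to 5. Call a prior *admissible* if it is supported on finitely many nondecreasing profiles and gives $u$ and its flat twin the same positive probability.

**Theorem 2.** *Let $u$ be nondecreasing with $U(T-1)>0$, and let $\sigma\to0$.*

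1. *If $\mu(u)>0$, then under every admissible prior the rational observer's bias against $u$ tends to zero.*
2. *If $\mu(u)<0$, there is an admissible prior under which the rational lone learner's bias against $u$ tends to zero and the rational observer's bias tends to one.*

Apart from the case $\mu(u)=0$, there is thus no middle ground. A late bloomer that the information does not always protect can be lost entirely because of it.

As an example, fix $\ell,g>0$. The *breakthrough profile* $v^\theta$, for $\theta=0,\dots,T$, has mean $-\ell$ on the first $\theta$ trials and mean $g$ afterwards. The profile $v^T$ is always poor. For $1\le\theta\le T-2$, the margin of $v^\theta$ has the sign of $g(T-2\theta)-\ell(\theta-1)$. Over a long horizon the alternative is profitable when $\theta/T<g/(g+\ell)$, but protected only when $\theta/T<g/(2g+\ell)$.

## 5. No Learner Can Escape the Trap by Watching

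Theorem 2 does not say how much is lost, or whether a different policy could avoid the loss. Define the *regret* of a policy on a nondecreasing profile as

$$\max\{0,U(T)\}-E[U(N)].$$

The first term is the payoff from always choosing the better alternative. The *minimax regret* over a class of profiles is the smallest worst-case regret of any policy, randomized or not.

We also allow the pioneer a head start of $H$ trials. Before period $t$, the observer has then seen the first $\min(T,t-1+H)$ of his payoffs. When $H>0$, her own noise is always independent of his. Put

$$R_{\rm obs}=\ell\max_{m\ge1}\Big[\Big(\frac{g}{g+\ell}\Big)^m-\Big(\frac{g}{2g+\ell}\Big)^m\Big].$$

**Theorem 3.** *Fix $\ell,g>0$ and $\sigma\ge0$. Let $H\ge0$ be an integer such that $n=T-H(1+\ell/g)$ is positive.*

1. *There is a prior over breakthrough profiles under which every policy of the observer has expected regret at least $R_{\rm obs}\,n-(g+\ell)$.*
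2. *Some policy has regret at most $R_{\rm obs}\,n+O(\log T)$ on every breakthrough profile. The implied constant depends only on $\ell$, $g$ and $\sigma$.*

Part 1 applies to a rational observer who knows the prior. It also shows that a head start only shortens the effective horizon. The regret stays proportional to $T$ unless the head start covers almost the longest apprenticeship that could pay.

The policy in part 2 draws a date at random, practices until that date, and then watches. If it sees a breakthrough, it resumes when resuming still pays. Only finitely many dates are used, and the time remaining (for $H=0$) shrinks by the factor $(g+\ell)/(2g+\ell)$ from one date to the next. There are two dates when $g/\ell$ is below the golden ratio, and more as $g/\ell$ grows. If $g=\ell$ and $H=0$, the observer tosses a fair coin. She either watches from the outset or practices for the first third of the horizon.

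To see how much the information is worth, we need the corresponding value for the lone learner. It follows from a standard equalizing argument.

**Theorem 4.** *Fix $\ell,g>0$ and $\sigma\ge0$, and let $R_{\rm lone}=g\,(1+g/\ell)^{-1-\ell/g}$. The lone learner's minimax regret is $R_{\rm lone}T+O(\sqrt{T\log T})$. This holds both over breakthrough profiles and over all nondecreasing profiles with means in $[-\ell,g]$.*

| $g/\ell$ | $R_{\rm lone}/\ell$ | $R_{\rm obs}/\ell$ | Ratio |
|---|---|---|---|
| 1 | 1/4 | 1/6 | 2/3 |
| 2 | 0.385 | 0.284 | 0.74 |
| 10 | 0.715 | 0.643 | 0.90 |
| 100 | 0.945 | 0.927 | 0.98 |

**Corollary 1.** *Let $H=0$, and consider all nondecreasing profiles with means in $[-\ell,g]$. As $T\to\infty$, the lower limit of the ratio of the observer's minimax regret to the lone learner's is at least $e(3-2\sqrt2)>0.46$. It is at least $2/3$ if $g=\ell$, and it tends to one as $g/\ell\to\infty$.*

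## 6. Caveats

Theorem 3 is sharp for breakthrough profiles. Over all nondecreasing profiles it gives a lower bound, and we have not determined the observer's exact minimax regret for that larger class.

Theorem 2 concerns vanishing noise and leaves $\mu(u)=0$ undecided. Its general construction gives the late bloomer a small prior probability and uses rare types with very high payoffs. Section 3.1 shows that such extremes are not always needed.

Throughout, the pioneer is not strategic and watching conveys no skill. Instruction that transfers skill could do better.

## 7. Implications for Justice and Truth

### 7.1. Justice

Publicizing other people's results may seem a cheap way to protect late bloomers. It does protect those with a positive recovery margin. For the rest, it can remove the learner's reason to persist. By the measure of Corollary 1, publicity helps little when the eventual gains are large relative to the early losses.

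### 7.2. Truth

Suppose an experiment supplies foregone payoffs and finds that the bias persists or grows. This does not show that the bias comes from impatience rather than rational learning. Our learners do not discount, yet they can produce either finding. A cleaner version of DL's test would use nondecreasing profiles, little noise, and a positive recovery margin. Theorem 2 then predicts that the bias disappears.

## 8. Conclusion

A learner who abandons an alternative stops both learning about it and becoming good at it. Foregone payoffs repair only the first loss. The competency trap therefore extends to settings in which errors are corrected for free, because the correction may arrive after the time for practice has passed.

## Appendix A: Proof of Theorem 1

Put $k=-c$, $\delta=b-c$, $\Delta=a-c$ and $z_i=r_i-c$. Take $\delta$ small, so that $b<0$. Define

$$p(z)=e^{\delta z-\delta^2/2},\qquad h(z)=e^{\Delta z-\Delta^2/2}.$$

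The likelihood ratios of the Increasing and Decreasing types against the Poor type are $L_I=p(z_1)h(z_2)$ and $L_D=h(z_1)p(z_2)$. Below, $p$ and $h$ without arguments are evaluated at $z_1$, and $E$ averages over a standard normal $z_2$. Thus $EL_I=p$ and $EL_D=h$.

**The policies.** After two trials, a learner chooses the unknown alternative on $S=\{aL_I+aL_D>k\}$. An observer who skipped period two chooses it on $S'=\{aL_I+bL_D>k\}\subset S$. Ties have probability zero. Up to a common positive factor, the values of trying and of watching in period two are

$$C=ap+bh-k+E(aL_I+aL_D-k)^+,\qquad W=E(aL_I+bL_D-k)^+.$$

The observer skips if $C<W$, and only if $C\le W$. Since $C>ap+bh-k$, the lone learner skips only if $C\le0$, and she then does not return.

The set $S$ is symmetric in $z_1$ and $z_2$, so $P_I(S)=P_D(S)$. Each bias therefore equals $P_I(F)-P_D(F)$, where $F$ is the part of $S$ that the learner gives up. For the lone learner, $F=S\cap\{\text{skip}\}$. For the observer, $F=(S\setminus S')\cap\{\text{skip}\}$.

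Because $a+b>0$ and $b<0$, we have $C>2ap-2k$ and $0\le W\le ap$. Hence either learner skips only if $p<2k/a<1$. As $\delta\to0$, this forces $z_1\to-\infty$ and $h\to0$, uniformly on the skipping regions.

**The lone learner.** The function $\psi(v)=v-k+E(vh(z_2)-k)^+$ is continuous and increasing, and $\psi(k)>0$. Choose $0<v_1<v_2<k$ with $\psi(v_1)>0$. Put $\lambda_j=\log(a/v_j)$, so that $\lambda_1>\lambda_2>0$.

We have $C\ge\psi(ap)-kh$. For small $\delta$, skipping therefore implies $ap<v_1$, that is, $z_1<\delta/2-\lambda_1/\delta$. The mean of $z_1$ is at least $\delta$ under both types, so

$$|\beta_{\rm lone}|\le e^{-\lambda_1^2/(2\delta^2)}.\tag{1}$$

**The observer.** For small $\delta$ we have $z_2>z_1$ throughout $F$. Otherwise $a(L_I+L_D)\le2aph<4kh<k$, contradicting $F\subset S$. Hence $L_I>L_D$ on $F$, and we may bound

$$\beta_{\rm obs}=\iint_F(L_I-L_D)\,\varphi(z_1)\varphi(z_2)\,dz_1dz_2$$

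from below by integrating over a subset. Here $\varphi$ is the standard normal density.

Let $z^*=\delta/2-\lambda_2/\delta$ and take $z_1\in[z^*-1,z^*]$. Then $ap\to v_2$ and $h\to0$ uniformly. Since $C-W\le ap+ah-k<0$ for small $\delta$, the observer skips.

Define $y$ by $ap\,h(y)=k$. It stays bounded as $\delta\to0$. Take $z_2\in[y-ah/(4k\Delta),\,y]$. For small $\delta$,

$$k-ah/4\le aL_I\le k,\qquad aL_D\ge ah/2.$$

These points lie in $S\setminus S'$. On them $L_I\to k/a$, $L_D\to0$, and $\varphi(z_2)$ is bounded below. For some constant $\kappa>0$, therefore,

$$\beta_{\rm obs}\ge\kappa\int_{z^*-1}^{z^*}h(z)\varphi(z)\,dz\ge\kappa\,\varphi(z^*-1-\Delta)=e^{-\lambda_2^2/(2\delta^2)-O(1/\delta)}.$$

Comparison with (1) completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Lemma 1.** *Fix $T$, a finite prior, and one of the two learners. Suppose that all optimal deterministic policies for $\sigma=0$ make the same period-$T$ choice under a given type. Then, as $\sigma\to0$, optimal policies make that choice under that type with probability tending to one.*

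*Proof.* Without noise there are finitely many deterministic policies. The suboptimal ones therefore fall short of the optimal value $V^*$ by at least some $\epsilon>0$.

Fixing the noise and the randomization turns any policy for the noisy problem into one of these deterministic policies. Its value is thus at most $V^*-\epsilon\pi$, where $\pi$ is the probability of obtaining a suboptimal one. On the other hand, rounding every observation to the nearest possible mean achieves $V^*-o(1)$. So $\pi\to0$ for optimal policies. The noise is independent of the type, and the claim follows. ∎

It therefore suffices to treat $\sigma=0$.

**Part 1.** Let $t$ attain $\mu(u)>0$. Every type $v$ consistent with $u_1,\dots,u_t$ satisfies $v_i\ge u_{\min(i,t)}$. The observer has made at least one trial, so her next $T-t$ trials would have a positive total under every such $v$. Since $v$ is nondecreasing, every final segment of these trials also has a positive total. Using all remaining periods is therefore uniquely best under every such type, and she keeps $u$.

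The flat twin has positive margin, as $t=1$ shows, so she keeps it too.

**Part 2.** Since $U(T-1)>0>\mu(u)$, we have $T\ge3$. The term $t=2$ in Definition 2 gives $u_2<0$. Let $\theta$ be the last index with $u_\theta<0$. Then $2\le\theta\le T-2$, because $u_{T-1}>0$.

Write $u^{[t]}$ for the profile with means $u_{\min(i,t)}$, and let $P=u^{[\theta]}$. Put $\Gamma=-\sum_{i=2}^{\theta+1}P_i>|u_2|$, and choose

$$0<\eta<|u_2|,\qquad K=\frac{\Gamma-\eta}{T-\theta},\qquad \frac{\eta}{T-1}<K'<\frac{\eta}{\theta}.$$

For small $\delta>0$ and large $q>u_T$, use the following unnormalized prior. The weights of coinciding profiles are added.

- $P$ has weight $1$.
- $J=(u_1,\dots,u_\theta,q,\dots,q)$ has weight $K/q$.
- $Q=(u_1,q,\dots,q)$ has weight $K'/q$.
- $u^{[t]}$ has weight $\delta^t/q$, for $t=\theta+1,\dots,T$. Note that $u^{[T]}=u$.
- The flat twin has the same weight as $u$.

This prior is admissible. The flat twin is recognized in period one and has positive means, so both learners keep it.

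Let $N_P,N_J,N_Q$ be the numbers of trials that a deterministic policy makes under these three types. As $q\to\infty$, its weighted payoff, less the constant $u_1$, converges to

$$\sum_{i=2}^{N_P}P_i+K(N_J-\theta)^++K'(N_Q-1).\tag{2}$$

The finite set of policies does not depend on $q$. For large $q$, every optimal policy therefore maximizes (2).

*The lone learner.* There are three cases.

- If $N_P=1$, then (2) is zero.
- If $2\le N_P\le\theta$, she never distinguishes $J$ from $P$, and (2) is at most $u_2+K'(T-1)$.
- If $N_P>\theta$, then (2) is at most $-\Gamma+K(T-\theta)+K'(T-1)=K'(T-1)-\eta$.

The last bound is strictly the largest. It is attained, and attaining it requires $N_J=T$. She therefore makes trials in all of the first $\theta+1$ periods under $J$, and hence also under $u$. The types then consistent with $u$ have nonnegative remaining means, and $u_T>0$. So she uses all remaining periods under $u$.

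*The observer.* Let $y$ be the number of trials in the first $\theta+1$ periods. It is the same under $P$, $J$ and $u$. Then (2) is at most

$$f(y)+K'(T-2)+K'\mathbf 1\{y\ge2\},\qquad f(y)=\sum_{i=2}^{y}P_i+K(y+T-2\theta-1)^+,$$

and this bound is attainable for $y=1$. The function $f$ is convex, and $f(\theta+1)=-\eta\le f(1)-\eta$. For $2\le y\le\theta+1$, it follows that $f(y)\le f(1)-\eta/\theta<f(1)-K'$. Hence $y=1$.

Suppose that under $u$ she makes her second trial in period $t+1$, where $\theta+1\le t<T$. The types still possible are the $u^{[s]}$ with $s\ge t$.

Under $u^{[t]}$, whose weight is at least $\delta^t/q$, she makes between $1$ and $T-t$ further trials. By monotonicity their average is at most $\mu(u)/(T-t)$, so their total is at most $\mu(u)/T<0$. The other possible types have total weight at most $T\delta^{t+1}/q$, and each yields at most $Tu_T$.

If $\delta<\min\{1,|\mu(u)|/(T^3u_T)\}$, making no further trial is strictly better. This is a contradiction, so the observer never returns to $u$. ∎

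## Appendix C: Proofs of Theorems 3 and 4 and Corollary 1

Rescale payoffs so that $\ell=1$, and write $\gamma=g/\ell$. Define

$$V(t)=\gamma-(1+\gamma)t,\qquad L(x,t)=\min\{\gamma(t-x)^+,\;V(t)+x\}.$$

The function $L$ is the loss from having practiced for a fraction $x$ of the horizon when a breakthrough appears at $t$. The first term is the loss from resuming late. The second is the loss from giving up.

### Proof of Theorem 3

**Notation.** Put

$$\alpha=\frac{\gamma}{1+\gamma},\qquad\rho=\frac{1+\gamma}{1+2\gamma},\qquad t_k=1-\rho^k.$$

Then $1-\rho=\alpha\rho$, and $R:=R_{\rm obs}=\max_m\alpha^mt_m$. Let $M$ be the largest index with $V(t_M)\ge0$. We have $M\ge1$, since $(1+\gamma)^2>1+2\gamma$. The identity

$$\alpha^mt_m-\alpha^{m-1}t_{m-1}=\alpha^{m-1}(1-\alpha)V(t_m)$$

shows that $R=\alpha^Mt_M$.

Direct substitution gives $\gamma(t_k-x)-(V(t_k)+x)=(1+\gamma)(t_{k-1}-x)$. Since also $V(t_k)+t_k\ge0$, we obtain, for all $x\ge0$ and $k\ge1$,

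$$L(x,t_k)=\gamma(t_k-x)^+-(1+\gamma)(t_{k-1}-x)^+.\tag{3}$$

Finally, the profile $v^{H+s}$ satisfies

$$U(T)=nV(s/n),\qquad U(N)=\max\{-N,\;U(T)-\gamma(T-N)\}.\tag{4}$$

**Part 1.** For $k=1,\dots,M$, give probability $(1-\alpha)\alpha^{k-1}$ to the profile with $\theta=H+\lceil nt_k\rceil$. This is at most $T$, because $n\le T-H$. Give the remaining probability $\alpha^M$ to $v^T$.

Fix the noise and the policy's randomization. Let $Y(s)$ be the number of trials in the first $s$ periods under $v^T$. Interpolate linearly and put $y(t)=Y(nt)/n$. Then $y$ is nondecreasing and 1-Lipschitz, with $y(0)=0$.

Under $v^{H+s}$, the first $s$ choices are the same as under $v^T$. Hence $Y(s)\le N\le Y(s)+T-s$. By (4), the regret is at least

$$\min\{U(T)+Y(s),\;\gamma(s-Y(s))\}=nL\big(y(s/n),s/n\big).$$

The function $t\mapsto L(y(t),t)$ is $(1+\gamma)$-Lipschitz. The regret on the $k$th profile is therefore at least $nL(y(t_k),t_k)-(1+\gamma)$. The regret on $v^T$ is at least $ny(t_M)$.

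Let $d_k=t_k-y(t_k)\ge0$, so that $d_0=0$. Since $y(t_k)\ge y(t_{k-1})$, equation (3) gives

$$L(y(t_k),t_k)\ge\gamma d_k-(1+\gamma)d_{k-1}.$$

Multiplying by $(1-\alpha)\alpha^{k-1}$ turns the right side into $\alpha^kd_k-\alpha^{k-1}d_{k-1}$, and the sum telescopes. The prior average of the regret is at least

$$n\alpha^Md_M+n\alpha^My(t_M)-(1+\gamma)=nR-(1+\gamma).$$

Averaging over the noise and the randomization proves part 1.

**Part 2: the random date.** Draw $x$ from $\{t_0,\dots,t_M\}$ with

$$P(x<t_k)=\frac{R}{\gamma(\alpha\rho)^k},\qquad k=1,\dots,M.$$

These numbers increase with $k$. The last is at most one exactly when $(1+\gamma)\rho^M\ge1$, which is the condition $V(t_M)\ge0$.

Since $t_k-t_{k-1}=\alpha\rho^k$, summation gives $E(t_k-x)^+=R(\alpha^{-k}-1)$ for $0\le k\le M$. By (3), $EL(x,t_k)=R$ for $1\le k\le M$. Also,

$$Ex=t_M-E(t_M-x)^+=R.$$

For $t\le0$ we have $L(x,t)\le0$, with equality at $t=0$. For $t\ge t_{M+1}$ we have $L(x,t)\le V(t)+x<x$. On $[0,1]$, the function $L(t_j,\cdot)$ has kinks only at $t_j$ and $t_{j+1}$, so $EL(x,\cdot)$ is affine between consecutive dates. It follows that

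$$Ex=R,\qquad EL(x,t)\le R\quad\text{for every }t.\tag{5}$$

**Part 2: the policy.** Let $X=\max(1,\lceil xn\rceil)$ and $w=1+\lceil16\sigma^2\log T/(1+\gamma)^2\rceil$. Let $j\in[w,T]$ be the first index at which the average of the pioneer's last $w$ payoffs exceeds $(\gamma-1)/2$. If it exists, the observer knows $j$ after period $\tau=\max(1,j-H)$.

Until then she makes trials in the first $X$ periods and watches in the others. After period $\tau$ she uses either all remaining periods or none, whichever would be better under $v^j$.

With probability at least $1-2/T$, the noise in every window average is smaller than $(1+\gamma)/2$ in absolute value. This event is independent of $x$, and its complement contributes $O(1)$ to the regret. On this event, $\theta<j\le\theta+w$ whenever $j$ exists. If $\theta<T-w$, then $j$ exists and $\tau<T$.

The cumulative payoffs of $v^j$ and $v^\theta$ differ by at most $(1+\gamma)w$. Her decision after period $\tau$ is therefore within $O(w)$ of the better of her two options. This has two consequences.

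First, $U(N)\ge-xn-O(w)$ in all cases. By (5), the regret is at most $Rn+O(w)$ whenever $U(T)\le\gamma w$. This covers $U(T)\le0$, and it covers $\theta\ge T-w$.

Second, suppose $\theta<T-w$. By period $\tau$ she has skipped at most $(\theta-H-xn)^++w$ periods. By (4),

$$U(T)-U(N)\le nL\big(x,(\theta-H)/n\big)+O(w).$$

By (5), the expectation of the right side is at most $Rn+O(w)$. This covers the remaining profiles. ∎

### Proof of Theorem 4

Now put $R=R_{\rm lone}=\gamma(1+\gamma)^{-1-1/\gamma}$. Recall that $V(\alpha)=0$.

**Lower bound.** Let $G(t)=(1-t)^{1/\gamma}$. Give probability $G(\alpha)$ to $v^T$. Distribute the rest over the profiles $v^{\lceil tT\rceil}$, with density $-G'(t)$ for $t\in[0,\alpha]$.

Fix the noise and the randomization, and let $xT$ be the number of trials under $v^T$. If $t>x$, the learner never reaches the breakthrough, and her regret is at least $T(V(t)+x)-(1+\gamma)$. Otherwise it is nonnegative. For $x\le\alpha$, the average regret is thus at least $TF(x)-(1+\gamma)$, where

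$$F(x)=G(\alpha)x-\int_x^\alpha(V(t)+x)G'(t)\,dt.$$

We have $F'(x)=G(x)+\gamma(1-x)G'(x)=0$, so $F(x)=\alpha G(\alpha)=R$. For $x>\alpha$, the profile $v^T$ alone contributes at least $RT$.

**Upper bound.** Draw $x\in[0,\alpha]$ with $P(x\le t)=(R/\gamma)(1-t)^{-1-1/\gamma}$. Integration gives $E(t-x)^+=R\big((1-t)^{-1/\gamma}-1\big)$. Since $V(t)+x=\gamma(1-t)-(t-x)$, we obtain

$$Ex=R,\qquad E\big[(V(t)+x)\mathbf 1\{x\le t\}\big]=R\quad(0\le t\le\alpha).\tag{6}$$

Put $\omega=2\sigma\sqrt{T\log T}$. The learner makes trials until her cumulative payoff falls below $-xT-\omega$, and then quits for good.

With probability at least $1-2/T$, all partial sums of the noise lie in $[-\omega,\omega]$. The complementary event contributes $O(1)$. On the good event, $U(N)\ge-xT-2\omega-1$. By (6), this settles the case $U(T)\le0$.

If $U(T)>0$, define $t$ by $tT=-\min_{0\le i\le T}U(i)$. Reaching this minimum takes at least $tT$ trials, so $U(T)\le TV(t)$, and in particular $t<\alpha$. On the good event she quits only if $x<t$. By (6), her regret is at most $RT+O(\omega+1)$. ∎

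### Proof of Corollary 1

Put $z=\ell/g$. Taking $m=1$ in the definition of $R_{\rm obs}$ gives

$$R_{\rm obs}\ge\frac{gz}{(1+z)(2+z)},\qquad R_{\rm lone}=g(1+1/z)^{-1-z}<g/e.$$

If $z\ge\sqrt2$, apply Theorem 3 to the breakthrough profiles with loss $\sqrt2\,g$, which belong to the class. The observer's minimax regret is then at least $(3-2\sqrt2)gT-O(1)$. This gives the ratio $e(3-2\sqrt2)$.

If $z\le\sqrt2$, the ratio is at least $(1+1/z)^z/(2+z)$. The numerator is at least $2^z\ge1+z/2$ for $z\le1$, and at least $2$ for $z\ge1$. The ratio is therefore at least $1/2$. At $z=1$ the bound equals $2/3$.

Finally, $R_{\rm lone}<\ell$, while $\liminf_{g/\ell\to\infty}R_{\rm obs}/\ell\ge1-2^{-m}$ for every $m$. The observer can always ignore the pioneer, so the ratio is at most one. It therefore tends to one. ∎
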